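\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bZ}{\bm Z}
\newcommand{\bG}{\bm G}
\newcommand{\bP}{\bm P}
\newcommand{\bM}{\bm M}
\newcommand{\bB}{\bm B}
\newcommand{\bE}{\bm E}
\newcommand{\bF}{\bm F}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bu}{\bm u}
\newcommand{\be}{\bm e}
\newcommand{\br}{\bm r}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\boeta}{\bm\eta}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\Wald}{\mathrm{Wald}}
\newcommand{\LM}{\mathrm{LM}}

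\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Oracle Equivalence in\\ Non-stationary High-Dimensional VARs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main theorem of Hecq, Margaritella and Smeekes (2023), by which the lag-augmented post-double-selection estimator is uniformly equivalent to an oracle estimator. We compare both estimators with the regression on the union of their regressors. Their difference is then given exactly by two inner products of short vectors, and the Cauchy--Schwarz inequality finishes the proof. Orders of integration play no part. The argument gives a finite-sample bound, removes two of the original hypotheses and relaxes the rate condition. The statement does need a correction. The original proof uses conditions that are missing from the printed assumptions, and we show by a counterexample that the theorem as printed is false. We prove it with those conditions written out.
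\end{abstract}

\section{Introduction}

In this paper we revisit the theory behind a test for Granger causality in large vector autoregressive (VAR) models whose orders of integration are unknown. Such a test faces two obstacles. Unit roots lead to non-standard limit distributions, which \citet{TY} and \citet{DL} avoid by adding redundant lags. Variable selection destroys uniform validity \citep{LP}, which \citet{BCH} restore by selecting controls for the regressor of interest as well as for the outcome. \citet{HMS21} carry this post-double-selection method over to stationary VARs.

\citet{HMS23}, from here on HMS23, combine the two remedies. Their main result, Theorem 1, states that least squares on the selected controls differs by $o_p(T^{-1/2})$ from least squares on the truly relevant controls, uniformly in the parameters. Their proof follows the pattern of \citet{BCH}. It writes each coefficient as a ratio, scales numerator and denominator according to the order of integration, and expands both. This leaves six remainder terms to be bounded.

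We replace the expansion by an identity. Consider the infeasible regression that contains the selected and the relevant controls together. Let $\br_0$ be its fitted value, and let $\br_j$ be the residual of the $j$-th regressor on the others. If $\hat\bM$ and $\tilde\bM$ are the residual-makers of the selected and the oracle regression, the two estimates of the $j$-th coefficient satisfy
\begin{equation}\label{eq:identity}
\norm{\br_j}_2^2\,(\hat\beta_j-\tilde\beta_j)=(\tilde\bM\br_j)'(\tilde\bM\br_0)-(\hat\bM\br_j)'(\hat\bM\br_0).
\end{equation}
All four vectors on the right have length $o_p(T^{1/4})$, while $\norm{\br_j}_2^2$ is of order $T$. This gives the theorem. The same vectors also yield the $\chi^2$ limit of the tests.

The ingredients are known. Identity \eqref{eq:identity} rests on the partialling-out argument of \citet{FW}. It is a difference of two sample omitted variable bias formulas, in the product form found in \citet{CH} and \citet[Theorems 1 and 2]{CCNSS}. Numerical analysts use the same duality for Galerkin approximations \citep[see][]{BR}. The principle that double selection leaves only a product of first-stage errors is due to \citet{BCH}. Our bounds on the projected noise and on the approximation error are the ones used there, in \citet{BC} and in HMS23. Other deterministic bounds for least squares after selection are given by \citet{KBBC}. Our contribution is to compute the exact formula in the union regression, so that no expansion is needed.

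We do not prove the theorem of HMS23 word for word, because in that form it is false. Their proof applies a deviation bound to the errors of the auxiliary regressions and to the redundant lags, and their assumptions cover neither. We prove the theorem with the conditions used in their proof made explicit, and we list every change. Our counterexample exploits a weak control that all selection steps miss. The finite-sample effects of such omissions are studied by \citet{WZ}. Here the effect survives in the limit.

Section \ref{sec:model} recalls the procedure, and Section \ref{sec:theory} states the results and compares the hypotheses. The counterexample is in Section \ref{sec:counter}, followed by concluding comments in Section \ref{sec:conclusion}. Appendix \ref{app:main} proves the theorems, Appendix \ref{app:verify} checks the main assumption for integrated systems of fixed dimension, and Appendix \ref{app:counter} verifies the counterexample.

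As for notation, $\norm{\cdot}_q$ is the $\ell_q$-norm and $\norm{\cdot}_0$ counts non-zero entries. All projections are orthogonal projections in $\mathbb{R}^T$. References to HMS23 follow the version of September 2023.

\section{Granger Causality Tests after Lag Augmentation and Selection}\label{sec:model}

\subsection{The Lag-Augmented Regression}

Let $\bm z_t=(y_t,x_t,\bm w_t')'$ follow a $K$-dimensional VAR($p$), where $p$ is fixed and $K$ may exceed the sample size $T$. Write $\bx_{-j}$ for the $T$ observations on the $j$-th lag of $x_t$, and $\bm V$ for the matrix holding $p$ lags of $y_t$ and $\bm w_t$. With $d$ an upper bound on the order of integration, the augmented design is
\[
\bZ=(\bx_{-1},\ldots,\bx_{-(p+d)},\bm V).
\]
The equation for $y_t$ reads
\begin{equation}\label{eq:y}
\by=\bZ\boeta_0+\bu,\qquad \boeta_0=(\bbeta',\bm 0_d',\bm\delta')',
\end{equation}
and Granger non-causality is the hypothesis $H_0:\bbeta=\bm 0$ on the first $p$ coefficients.

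\subsection{Post-Double Selection}

The first stage consists of \eqref{eq:y} and the auxiliary regressions
\begin{equation}\label{eq:x}
\bx_{-j}=\bZ\boeta_j+\be_j,\qquad j=1,\ldots,p,
\end{equation}
in which the $j$-th entry of $\boeta_j$ is zero. We put $\be_0=\bu$. Let $\hat\boeta_0,\ldots,\hat\boeta_p$ be any estimators of these coefficients, for instance the lasso, which for a response $\bm v$ and design $\bF$ minimizes
\begin{equation}\label{eq:lasso}
T^{-1}\norm{\bm v-\bF\boeta}_2^2+\lambda\norm{\boeta}_1 .
\end{equation}
HMS23 leave the $d$ redundant lags out of the first stage, which amounts to setting the corresponding entries of $\boeta_j$ and $\hat\boeta_j$ to zero. Their Remark 5 also permits adding a lag. Our notation covers both choices.

Let $\cS$ collect the indices $m>p+d$ at which at least one of $\boeta_0,\ldots,\boeta_p$ is non-zero. Define $\hS$ in the same way from $\hat\boeta_0,\ldots,\hat\boeta_p$. The \emph{selected regression} is the least squares regression of $\by$ on all $p+d$ lags of $x_t$ and the columns in $\hS$. The \emph{oracle regression} uses $\cS$ instead. Their estimators of $\bbeta$ are $\hat\bbeta=(\hat\beta_j)_{j\le p}$ and $\tilde\bbeta=(\tilde\beta_j)_{j\le p}$. The columns appearing in either regression are indexed by
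\[
\cU=\{1,\ldots,p+d\}\cup\cS\cup\hS .
\]

We write $\Wald$ and $\LM$ for the usual Wald and $TR^2$ statistics for $H_0$ in the selected regression. As in the proofs of HMS23, the variance estimator $\hat\sigma^2$ is the residual sum of squares divided by $T$.

\section{Theoretical Properties}\label{sec:theory}

Let $\cB$ be a family of data generating processes, which may depend on $T$. The matrix $\bG_T$ below rotates and scales the regressors. HMS23 build it from the cointegrating relations, but we only need it to be invertible.

\begin{assumption}\label{as:main}
There are positive deterministic sequences $\Delta_T,\delta_T,c_T,\bar\gamma_T,\bar s_T,\kappa_T$, with $\Delta_T,\delta_T\to0$, such that for every element of $\cB$ and some invertible $\bG_T$ the following hold jointly with probability at least $1-\Delta_T$.
\begin{enumerate}[(a)]
\item \textbf{Deviation Bound:} $\abs{\be_j'\bZ\btheta}\le\bar\gamma_T\norm{\bG_T\btheta}_1$ for $j=0$ and all $\btheta$, and for $j=1,\ldots,p$ and all $\btheta$ with $\theta_j=0$.
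\item \textbf{Non-degeneracy:} $T^{-1}\norm{\be_j}_2^2\ge c_T$ for $j=1,\ldots,p$.
\item \textbf{Consistency:} $\norm{\bZ(\hat\boeta_j-\boeta_j)}_2^2\le\delta_T^2T^{1/2}$ for $j=0,\ldots,p$.
\item \textbf{Sparsity:} $\norm{\bG_T\btheta}_0\le\bar s_T$ for every $\btheta$ supported on $\cU$.
\item \textbf{Restricted Sparse Eigenvalues:} $\norm{\btheta}_1\le\sqrt{\bar s_T}\,\norm{\bZ\bG_T^{-1}\btheta}_2/\kappa_T$ whenever $\norm{\btheta}_0\le\bar s_T$.
\item \textbf{Rate Conditions:} $\sqrt{\bar s_T}\,\bar\gamma_T/\kappa_T\le\delta_TT^{1/4}$ and $\delta_T^2/c_T\to0$.
\end{enumerate}
\end{assumption}

This is Assumption 2 of HMS23 with the following changes. In three respects it asks for less. We drop the compactness of the parameter space. We drop the bound $\norm{\hat\boeta_0-\boeta_0}_\infty\le\delta_TT^{-1/4}$. And the first inequality in (f) is weaker, by a factor $T^{5/4}\sqrt{\bar s_T}$, than their condition
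\begin{equation}\label{eq:oldrate}
T\bar s_T\bar\gamma_T/\kappa_T\le\delta_T .
\end{equation}
We also make no use of their Assumption 1 on the roots and innovations of the VAR.

In three other respects it records what their proof uses beyond their printed assumptions. The labels below are those of their Appendix A.2.
\begin{enumerate}[(i)]
\item \emph{Auxiliary errors and redundant lags.} For $j=0$, condition (a) says that $\norm{\bG_T^{-1\prime}\bZ'\bu}_\infty\le\bar\gamma_T$. HMS23 print only this case, and they print it and (e) without the redundant lags. Steps (II)--(IV) of their bound on $A_{T,j,2}$ apply the deviation bound to $\be_j$, and apply both conditions to a matrix that contains those lags. For diagonal $\bG_T$, our (a) is the bound required there.
\item \emph{Counting regressors.} Their proof takes $\bG_T$ diagonal, and in bounding $A_{T,j,3}$ applies (e) to a vector involving selected controls, relevant controls and lags of $x_t$ at once. For diagonal $\bG_T$, our (d) reads $\abs{\cU}\le\bar s_T$. This follows from their bound $\max(\abs{\cS},\abs{\hS})\le\bar s_T$ once $\bar s_T$ is replaced by $2\bar s_T+p+d$.
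\item \emph{The denominator.} Their proof inverts a quantity whose oracle version is at most $T^{-1}\norm{\be_j}_2^2$, so it needs $T/\norm{\be_j}_2^2=O_p(1)$. This reflects the convention of their Remark 5 that $\be_j$ is $I(0)$. It gives (b) with $c_T=\delta_T$.
\end{enumerate}

Our main result is Theorem 1 of HMS23 under these conditions, with an explicit remainder.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:main} hold and let $T$ be so large that $6\delta_T^2\le c_T$. Then, for every element of $\cB$, with probability at least $1-\Delta_T$,
\[
\sqrt T\,\big\lVert\hat\bbeta-\tilde\bbeta\big\rVert_\infty\le 6\delta_T^2/c_T .
\]
In particular, $\sqrt T(\hat\bbeta-\bbeta)=\sqrt T(\tilde\bbeta-\bbeta)+o_p(1)$ uniformly over $\cB$.
\end{theorem}

For the tests we need limit theory only for the $I(0)$ errors $\bu$ and $\bE=(\be_1,\ldots,\be_p)$.

\begin{assumption}\label{as:clt}
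Every sequence of elements of $\cB$, indexed by $T$, has a subsequence along which
\[
T^{-1}\bu'\bu\xrightarrow{p}\sigma^2,\qquad T^{-1}\bE'\bE\xrightarrow{p}\bSigma,\qquad T^{-1/2}\bE'\bu\xrightarrow{d}N(\bm0,\sigma^2\bSigma),
\]
for some $\sigma^2>0$ and some positive definite $\bSigma$.
\end{assumption}

This takes the place of Assumption 3 of HMS23. That assumption imposes a law of large numbers and a central limit theorem on the stationary combinations of the oracle regressors, and adds bounds on the integrated ones. We impose the limit theorems on the $p$ combinations in $\bE$ and on $\bu$, and need no further bounds. The next result is the counterpart of their Theorem 2.

\begin{theorem}\label{th:tests}
Let Assumptions \ref{as:main} and \ref{as:clt} hold, and let $\bbeta=\bm0$ throughout $\cB$. Then $\Wald$ and $\LM$ converge in distribution to $\chi^2_p$, uniformly over $\cB$.
\end{theorem}

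\begin{remark}\label{rmk:augment}
Condition (a) requires $\be_j$ to be nearly orthogonal to the redundant lags. If the first stage includes those lags, this is the ordinary orthogonality of an error to its own regressors; see Appendix \ref{app:verify}. If the first stage omits them, it is a real restriction on the process.
\end{remark}

\section{A Counterexample to the Printed Statement}\label{sec:counter}

The printed rate \eqref{eq:oldrate} is itself very restrictive. Together with the printed versions of (a) and (e), it gives $\abs{\bm v'\bu}/\norm{\bm v}_2\le\delta_T/T$ for every rotated regressor $\bm v$. This cannot hold when that ratio has a non-degenerate limit law, as it usually does. We therefore give the example in two versions. One meets the printed assumptions to the letter. The other has independent Gaussian innovations and meets them with the rate in (f).

Take $K=3$, $p=d=1$ and $m\in\{1,4\}$. Let $\bm g_t$ be i.i.d.\ $N(\bm0,\bm I_3)$, let $\tau$ be independent of them and uniform on $\{1,\ldots,m\}$, and set
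\[
(u_t,\varepsilon_t,\nu_t)'=\sqrt m\;\bm 1\{t\equiv\tau \bmod m\}\,\bm g_t .
\]
For $b\in[0,1]$ define
\begin{equation}\label{eq:example}
y_t=bw_{t-1}+u_t,\qquad x_t=\varepsilon_{t-1}+\varepsilon_t+\nu_t,\qquad w_t=\varepsilon_{t-1}-2\varepsilon_t+\nu_t .
\end{equation}
As $\varepsilon_{t-1}=(x_{t-1}-w_{t-1})/3$, this is a stationary VAR(1), and $\beta=0$.

\begin{proposition}\label{pr:counter}
In \eqref{eq:example}, run the first stage without the redundant lag, using the lasso with $\lambda=T^{-1/3}$. For $m=4$, Assumptions 1 and 2 of HMS23 hold as printed, uniformly in $b\in[0,1]$. For $m=1$ they hold with \eqref{eq:oldrate} replaced by the first inequality in (f). In both cases, along $b=T^{-2/5}$,
\[
\sqrt T(\hat\beta-\tilde\beta)=-\big(\tfrac18+o_p(1)\big)T^{1/10}.
\]
\end{proposition}

The control $w_{t-1}$ is too weak to be selected for $y_t$. It is uncorrelated with $x_{t-1}$, so it is not selected there either. It is correlated with $x_{t-1}$ \emph{given} $x_{t-2}$, however, and this is what matters in the second stage. Condition (a) excludes the example, because $T^{-1}\be_1'\bx_{-2}\xrightarrow{p}1$.

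\section{Conclusion}\label{sec:conclusion}

The oracle equivalence of HMS23 follows from one least squares identity and two bounds on lengths. Non-stationarity matters only when the high-level conditions are checked. Like HMS23, we take those conditions as given when $K$ grows. The correction to the statement has a practical consequence: the redundant lags should enter the selection regressions as well as the final one.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Main Results}\label{app:main}

We work on the event of Assumption \ref{as:main} and put $\rho=\delta_TT^{1/4}$. By (d) and (e), the columns of $\bZ$ indexed by $\cU$ are linearly independent, so both estimators are well defined. Let $\bP_0$ project on the span of these columns. For $1\le j\le p$, let $\bP_j$ project on their span with $\bx_{-j}$ left out. Let $\hat\bP$ and $\tilde\bP$ project on the regressors of the selected and the oracle regression, and write $\hat\bM=\bm I-\hat\bP$ and $\tilde\bM=\bm I-\tilde\bP$.

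\begin{proof}[Proof of Theorem \ref{th:main}]
For $0\le j\le p$, write $\bP_j\be_j=\bZ\btheta$ with $\btheta$ supported on $\cU$, and $\theta_j=0$ if $j\ge1$. Using (a), and then (d)--(f),
\begin{equation}\label{eq:noise}
\norm{\bP_j\be_j}_2^2=\be_j'\bZ\btheta\le\bar\gamma_T\norm{\bG_T\btheta}_1\le\rho\norm{\bP_j\be_j}_2,
\qquad\text{so}\qquad \norm{\bP_j\be_j}_2\le\rho .
\end{equation}

Define $\br_0=\bP_0\by$ and $\br_j=\bx_{-j}-\bP_j\bx_{-j}$ for $1\le j\le p$. By \eqref{eq:y} and \eqref{eq:x},
\[
\br_0=\bZ\boeta_0+\bP_0\be_0,\qquad \br_j=(\bx_{-j}-\bZ\boeta_j)-\bP_j\be_j=\be_j-\bP_j\be_j .
\]
The vectors $\bZ\boeta_0$ and $\bx_{-j}-\bZ\boeta_j$ lie in the span of the oracle regressors. Replacing each $\boeta$ by $\hat\boeta$ moves them into the span of the selected regressors, and by (c) moves them by at most $\rho$. With \eqref{eq:noise}, this gives
\begin{equation}\label{eq:short}
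\lVert\tilde\bM\br_j\rVert_2\le\rho,\qquad \lVert\hat\bM\br_j\rVert_2\le2\rho,\qquad j=0,\ldots,p .
\end{equation}

Now let $1\le j\le p$. The vector $\br_j$ is orthogonal to every column in $\cU$ other than $\bx_{-j}$, so
\begin{equation}\label{eq:read}
\br_j'\bZ\btheta=\norm{\br_j}_2^2\,\theta_j\qquad\text{for all $\btheta$ supported on $\cU$}.
\end{equation}
Apply this to the two fitted values $\hat\bP\by=\hat\bP\br_0$ and $\tilde\bP\by=\tilde\bP\br_0$ and subtract:
\[
\norm{\br_j}_2^2(\hat\beta_j-\tilde\beta_j)=\br_j'(\hat\bP-\tilde\bP)\br_0=(\tilde\bM\br_j)'(\tilde\bM\br_0)-(\hat\bM\br_j)'(\hat\bM\br_0).
\]
By \eqref{eq:short}, the right side is at most $5\rho^2=5\delta_T^2T^{1/2}$ in absolute value. By Pythagoras, (b) and \eqref{eq:noise}, we have $\norm{\br_j}_2^2\ge Tc_T-\rho^2\ge\frac56Tc_T$. Dividing proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tests}]
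It suffices to argue along a subsequence as in Assumption \ref{as:clt}. Let $\bB$ have columns $\hat\bP\br_1,\ldots,\hat\bP\br_p$. By \eqref{eq:read}, the least squares map of the selected design is $\by\mapsto\hat\bbeta=\bm\Lambda\bB'\by$, where $\bm\Lambda=\operatorname{diag}(\norm{\br_j}_2^{-2})$. The least squares covariance estimate is therefore $\hat\sigma^2\bm\Lambda\bB'\bB\bm\Lambda$, and
\[
\Wald=\hat\sigma^{-2}\,\by'\bB(\bB'\bB)^{-1}\bB'\by .
\]
Under $H_0$, \eqref{eq:read} gives $\br_j'\by=\br_j'\bu$. Hence
\begin{align*}
(\hat\bP\br_j)'\by&=\br_j'\by-(\hat\bM\br_j)'(\hat\bM\br_0)=\be_j'\bu-(\bP_j\be_j)'(\bP_0\bu)-(\hat\bM\br_j)'(\hat\bM\br_0),\\
\hat\bP\br_j&=\be_j-\bP_j\be_j-\hat\bM\br_j,\\
\hat\bM\by&=\bu-\bP_0\bu+\hat\bM\br_0 .
\end{align*}
By \eqref{eq:noise} and \eqref{eq:short}, these differ from $\be_j'\bu$, $\be_j$ and $\bu$ by at most $5\rho^2$, $3\rho$ and $3\rho$ respectively. Since $\rho^2=o(T^{1/2})$, Assumption \ref{as:clt} yields
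\[
T^{-1/2}\bB'\by\xrightarrow{d}N(\bm0,\sigma^2\bSigma),\qquad T^{-1}\bB'\bB\xrightarrow{p}\bSigma,\qquad\hat\sigma^2\xrightarrow{p}\sigma^2 .
\]
Thus $\Wald\xrightarrow{d}\chi_p^2$. The same holds for $\LM=\Wald/(1+\Wald/T)$.
\end{proof}

\section{Verification of Assumption \ref{as:main} in Fixed Dimension}\label{app:verify}

This appendix is not needed for the theorems. It shows that Assumption \ref{as:main} accommodates unit roots and cointegration when the first stage includes the redundant lags.

Fix $K$ and the VAR. Suppose that $\bZ\bm Q^{-1}=(\bZ_0,\bZ_1,\bZ_2)$ for an invertible $\bm Q$, where $\bZ_i$ is $I(i)$ and the span of $\bZ_0$ contains $\Delta^d\bx_{-j}$ for $j\le p$. Put $\bG_T=\operatorname{diag}(T^{1/2}\bm I,T\bm I,T^2\bm I)\bm Q$. Suppose also that the usual orders for integrated regressors hold \citep[see][]{SSW,TY}: for a positive definite $\bSigma_0$,
\begin{gather*}
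T^{-1}\bZ_0'\bZ_0=\bSigma_0+O_p(T^{-1/2}),\qquad T^{-i}\bZ_i'\bZ_0=O_p(1)\quad(i=1,2),\\
\bG_T^{-1\prime}\bZ'\bu=O_p(1),\qquad(\bG_T^{-1\prime}\bZ'\bZ\bG_T^{-1})^{-1}=O_p(1).
\end{gather*}
We take $\bar s_T=Kp+d$, $\bar\gamma_T=\kappa_T^{-1}=\log T$ and $c_T=\delta_T=T^{-1/24}$. For large $T$, conditions (d)--(f) and the case $j=0$ of (a) are then immediate.

Let $(\bm q_0',\bm q_1',\bm q_2')$ be the $j$-th row of $\bm Q^{-1}$. Then $\bm q_0\ne\bm0$, because $\Delta^d\bx_{-j}$ has coefficient one on $\bx_{-j}$. Among the combinations of $\bZ_0$ with coefficient one on $\bx_{-j}$, the one of least variance is the regression error
\[
\be_j=\omega\bZ_0\bSigma_0^{-1}\bm q_0,\qquad\omega=(\bm q_0'\bSigma_0^{-1}\bm q_0)^{-1}.
\]
Since $T^{-1}\norm{\be_j}_2^2\xrightarrow{p}\omega>0$, (b) holds. Writing $\bm Q\btheta=(\bm a_0',\bm a_1',\bm a_2')'$, we have, uniformly in $\btheta$,
\[
\be_j'\bZ\btheta=T\omega\,\bm q_0'\bm a_0+O_p(1)\norm{\bG_T\btheta}_1 .
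\]
If $\theta_j=0$, then $\bm q_0'\bm a_0=-\bm q_1'\bm a_1-\bm q_2'\bm a_2$, so the first term is $O(1)\norm{\bG_T\btheta}_1$. This proves (a).

For (c), the first-order conditions for \eqref{eq:lasso} relate the lasso to least squares by
\begin{equation}\label{eq:kkt}
\hat\boeta-\hat\boeta^{\mathrm{LS}}=-\tfrac12T\lambda(\bF'\bF)^{-1}\bm h,\qquad\norm{\bm h}_\infty\le1 .
\end{equation}
Here $(\bF'\bF)^{-1}=O_p(T^{-1})$, so for $\lambda=T^{-1/3}$ the two fits differ by $O_p(T^{1/6})$ in norm. The error of the least squares fit is the projection of $\be_j$ on the regressors, which is $O_p(\log^2T)$ by the calculation in \eqref{eq:noise}. Both are $o_p(\delta_TT^{1/4})$.

\section{Verification of the Counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{pr:counter}]
The VAR innovations $(u_t,\varepsilon_t+\nu_t,\nu_t-2\varepsilon_t)'$ are martingale differences with all moments finite and a fixed positive definite covariance matrix. The VAR matrix is nilpotent. So Assumption 1 of HMS23 holds. Their compactness condition is trivial because $\beta=0$, and all series, including $\be_1$, are stationary.

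Given $\tau$, the process is Gaussian, 2-dependent and periodic in distribution. Its sample second moments are therefore within $O_p(T^{-1/2})$ of the population moments, uniformly in $b$. The covariance matrix of $(\bm z_{t-1}',x_{t-2})'$ is continuous in $b$ and positive definite, hence uniformly so on $[0,1]$. Their sparsity and eigenvalue conditions thus hold with $\bG_T=T^{1/2}\bm I$, $\bar s_T=3$ and a constant $\kappa_T$. Least squares is $\sqrt T$-consistent in both first-stage regressions, so \eqref{eq:kkt} gives $\hat\boeta_j-\boeta_j=O_p(T^{-1/3})$ for $j=0,1$. Their consistency conditions, including the $\ell_\infty$ bound, follow with $\delta_T=T^{-1/24}$.

It remains to check the deviation bound and the rate. For $m=1$, take $\bar\gamma_T=\log T$. For $m=4$, note that $\bm z_{t-1}$ and $x_{t-2}$ depend only on the shocks at times $t-1$, $t-2$ and $t-3$. These all vanish when $u_t\ne0$. Hence $\bZ'\bu=\bm0$ exactly, and $\bar\gamma_T=T^{-2}$ satisfies \eqref{eq:oldrate} for large $T$.

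Now let $b=T^{-2/5}$. From \eqref{eq:example},
\[
\E x_t^2=3,\qquad\E x_tx_{t-1}=\E w_tx_{t-1}=1,\qquad\E w_tx_t=0,\qquad\E y_tx_t=-2b .
\]
In both first-stage regressions, $T^{-1}\bF'\bm v=O_p(b)=o_p(\lambda)$. The lasso is zero whenever $2\norm{T^{-1}\bF'\bm v}_\infty\le\lambda$, so $\hS=\emptyset$ with probability tending to one. The selected regression is then that of $y_t$ on $(x_{t-1},x_{t-2})$. The population coefficients of $w_{t-1}$ on these two regressors are
\[
\begin{pmatrix}3&1\\1&3\end{pmatrix}^{-1}\begin{pmatrix}0\\1\end{pmatrix}=\frac18\begin{pmatrix}-1\\3\end{pmatrix},
\]
so $\hat\beta=-(\frac18+o_p(1))b+O_p(T^{-1/2})$. The oracle regression contains $w_{t-1}$, so $\tilde\beta=O_p(T^{-1/2})$. The claim follows because $\sqrt T\,b=T^{1/10}$.
\end{proof}

\end{document}
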